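# Rate of convergence for constraint decomposition methods without a strengthened Cauchy–Schwarz inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** Tai's estimate for the successive constraint decomposition method for strongly convex functionals needs a stable decomposition and a nonlinear strengthened Cauchy–Schwarz inequality. We replace the latter by a weaker smoothness bound. For $m$ subspaces, visited in any fixed order, this costs a factor $O(\ln^2 m)$ in the number of sweeps. Such bounds were known for quadratic functionals; for nonquadratic ones, the bounds known to us lose at least a factor $m$. The new estimate implies Tai's. For one unrelaxed sweep its order is optimal, and in Hilbert spaces so is its leading constant. We apply the analysis to multigrid methods in dimension $d\le3$, for strongly convex integrands that have a Lipschitz gradient and are only measurable in $x$. For obstacle problems with $J$ levels, each digit of accuracy takes $O(J)$, $O(J^2)$ or $O(2^J)$ sweeps for $d=1,2,3$. Without constraints, and under a further bound on the integrand that holds for all linear equations, the rate is independent of $J$.

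*Mathematics Subject Classification:* 65N55, 65K15, 65J15, 90C25

## 1 Introduction

This work strengthens the convergence theorem of Tai [19, Theorem 1] for minimizing a convex functional over a sum of $m$ convex sets. The algorithms are unchanged. We ask how fast the successive algorithm converges when nothing is assumed about the interaction of individual pairs of subspaces.

Following Tai and Xu [20], the analysis in [19] measures this interaction by the constant $C_2$ of a strengthened Cauchy–Schwarz inequality, and its bound on the number of sweeps grows like $C_2^2$. For a nonquadratic functional, $C_2$ can be of order $m$ even if the subspaces are orthogonal and the condition number is two. Related methods for variational inequalities are analysed in [2,3].

For quadratic functionals much more is known. Oswald [14] and Griebel and Oswald [10] showed that, for linear equations, the strengthened inequality can be dropped at the cost of a factor $\ln^2m$. Sun and Hong [17] obtained this factor for quadratics with separable nonsmooth terms. Recently Park [16] extended the Xu–Zikatanov identity [22] to composite quadratic problems and derived sharp multigrid bounds from it. For general convex functionals, the bounds that we know in terms of a global smoothness constant grow at least linearly in $m$, see [4,11,17]. Random sampling of the subspaces avoids the loss [12], but it changes the algorithm and gives estimates in expectation.

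The contributions are the following.

- The factor $\ln^2m$ is proved for general strongly convex functionals with decomposed constraints in reflexive Banach spaces (Theorem 1). The proof treats a nonlinear triangular truncation without linearizing it.
- For one sweep without relaxation, the estimate has the optimal order in the stability constant, the smoothness constant and $m$ simultaneously. In Hilbert spaces its leading constant $1/(2\pi)$ cannot be lowered (Theorem 5).
- For multigrid decompositions, the coupling of the levels is bounded independently of their number, under the condition (21) on the nonlinearity and with no regularity in $x$ (Theorems 2 and 3). Uniform convergence follows in the unconstrained case. Even for linear equations, the uniform estimates that we know assume some smoothness of the coefficients [6,21], while those for measurable coefficients depend on the number of levels [7,10].
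- For quasilinear obstacle problems, Tai's multigrid method has a rate at least as good as the one proved in [19] for the Laplacian, up to one factor of the condition number of the integrand (Theorem 4).

The problem, the conditions and the algorithms are given in Sect. 2, and the abstract estimate is proved in Sect. 3. Section 4 contains an inequality for finite element functions, which is applied to multigrid methods in Sect. 5. Examples and lower bounds are in Sect. 6.

## 2 The minimization problem and the algorithms

### 2.1 The minimization problem

Let $V\ne\{0\}$ be a real reflexive Banach space and $K\subset V$ a nonempty closed convex set. We consider

$$\min_{v\in K}F(v).\tag{1}$$

Closed subspaces $V_i$ and closed convex sets $K_i$ are given with

$$V=\sum_{i=1}^mV_i,\qquad K=\sum_{i=1}^mK_i,\qquad K_i\subset V_i.\tag{2}$$

The functional $F:V\to\mathbb R$ is Gâteaux differentiable and, for some $\kappa>0$,

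$$\langle F'(v)-F'(w),v-w\rangle\ge\kappa\|v-w\|^2\qquad\forall v,w\in V.\tag{3}$$

Then (1) has a unique solution $u^*$. Integrating (3) along a segment gives

$$B(v,w):=F(v)-F(w)-\langle F'(w),v-w\rangle\ge\frac\kappa2\|v-w\|^2.\tag{4}$$

### 2.2 Conditions on the decomposition

The first condition is that of [19]. There are maps $R_i:K\to K_i$ such that, for all $u,v\in K$,

$$u=\sum_iR_iu,\qquad \sum_i\|R_iu-R_iv\|^2\le C_1^2\|u-v\|^2.\tag{5}$$

The second is

$$B\Big(w+\sum_iv_i,\,w\Big)\le\frac\Lambda2\sum_i\|v_i\|^2\qquad\forall w\in V,\ v_i\in V_i.\tag{6}$$

We denote by $\ell\in[\kappa,\Lambda]$ a constant for which (6) holds when only one $v_i$ is nonzero. If $F'$ is $L$-Lipschitz and $\|\sum v_i\|^2\le C_0\sum\|v_i\|^2$, then (6) holds with $\Lambda=LC_0$.

In place of (6), it is assumed in [19] that, for all $w_{ij}\in V$, $\hat v_i\in V_i$ and $\tilde v_j\in V_j$,

$$\sum_{i,j}\big|\langle F'(w_{ij}+\hat v_i)-F'(w_{ij}),\tilde v_j\rangle\big|\le C_2\Big(\sum_i\|\hat v_i\|^2\Big)^{1/2}\Big(\sum_j\|\tilde v_j\|^2\Big)^{1/2}.\tag{7}$$

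This implies (6) with $\Lambda=C_2$. Indeed, for $z=\sum v_i$, telescoping gives $\langle F'(w+sz)-F'(w),z\rangle\le sC_2\sum\|v_i\|^2$, which we integrate over $s\in[0,1]$. Section 6.1 shows that $C_2$ can be much larger than $\Lambda$.

### 2.3 The algorithms

We write the two algorithms of [19] in terms of corrections. Each maps $u\in K$ to a new approximation $w\in K$.

**Algorithm 1.** Let $\alpha\in(0,1/m]$.

1. For each $i$, let $e_i$ minimize $F(u+e)$ over $e\in K_i-R_iu$.
2. Set $w=u+\alpha\sum_ie_i$.

**Algorithm 2.** Let $\alpha\in(0,1]$ and $u^0=u$.

1. For $i=1,\dots,m$, let $e_i$ minimize $F(u^{i-1}+e)$ over $e\in K_i-R_iu$, and set $u^i=u^{i-1}+\alpha e_i$.
2. Set $w=u^m$.

## 3 Convergence analysis

All our upper estimates have the form

$$F(w)-F(u^*)\le\Big(1-\frac\alpha Q\Big)\big(F(u)-F(u^*)\big)\qquad\forall u\in K.\tag{8}$$

Under (3), (5) and (7), Theorem 1 of [19] gives (8) with

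$$Q=\big(\sqrt{1+C^*}+\sqrt{C^*}\big)^2,\qquad C^*=\frac{2C_2}\kappa+\frac{C_1^2C_2^2}{\kappa^2}.\tag{9}$$

**Theorem 1.** *Assume (3), (5) and (6), and put $\rho=\alpha\Lambda/\kappa$. Then (8) holds with*

$$Q=1+C_1^2\big(\sqrt{\ell/\kappa}+\theta\big)^2.\tag{10}$$

*For Algorithm 1, $\theta=0$. For Algorithm 2, one may take*

*(a) $\theta=7\rho\ln\big(1+\sqrt{m/\rho}\big)$ in all cases;*

*(b) $\theta=\dfrac{\rho}{2\pi}(\ln m+15)$ if $V$ is a Hilbert space;*

*(c) $\theta=\alpha C_2/\kappa$ if (7) holds.*

Under (7) we may take $\ell=C_2$. Then (10), with $\theta=0$ or with (c), is at most $1+4C_1^2C_2^2/\kappa^2$. This is smaller than (9), so Tai's theorem follows. The new assertions are (a) and (b). Estimates of the stated kind for Algorithm 1 are known [12,15].

Part (b) rests on the next lemma. For linear maps it is the classical bound for triangular truncation [13], whose sharp leading constant is $1/\pi$ [1]. The proof uses a frequency splitting in the manner of Brezis and Gallouet [8].

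**Lemma 1.** *Let $X=X_1\oplus\dots\oplus X_m$ be an orthogonal sum of real Hilbert spaces, and let $G=(G_1,\dots,G_m):X\to X$ be $\mu$-Lipschitz. For $x\in X$ write $x^i=(x_1,\dots,x_i,0,\dots,0)$. Then, for all $x,y\in X$,*

$$\Big|\sum_i\big(G_i(x^{i-1})-G_i(0),y_i\big)\Big|\le\frac\mu\pi(\ln m+15)\,\|x\|\,\|y\|.$$

*Proof.* Let $\chi_i:\mathbb R\to[0,1]$ be the continuous function that vanishes outside $[i-1,2m]$, equals $1$ on $[i,m]$, and is affine on $[i-1,i]$ and on $[m,2m]$. The path $x(s)=(\chi_i(s)x_i)_i$ satisfies $x(i)=x^i$ for $0\le i\le m$. Put

$$g_i(s)=\big(G_i(x(s))-G_i(0),\,y_i\big)/\|y_i\|,$$

with $g_i=0$ if $y_i=0$. These functions are Lipschitz and compactly supported, and

$$\sum_i|g_i(s)-g_i(t)|^2\le\mu^2\sum_i|\chi_i(s)-\chi_i(t)|^2\|x_i\|^2.\tag{11}$$

With $\hat g(\omega)=\int g(s)e^{-\mathrm is\omega}ds$, define

$$[g]^2=\frac1m\int g^2+\frac1{2\pi}\iint\frac{|g(s)-g(t)|^2}{|s-t|^2}\,ds\,dt+\int|g'|^2=\frac1{2\pi}\int\Big(\frac1m+|\omega|+\omega^2\Big)|\hat g|^2d\omega.$$

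Inequality (11) applies to each of the three terms; take $t=0$ for the first and $t\to s$ for the third. Hence

$$\sum_i[g_i]^2\le\mu^2\sum_i[\chi_i]^2\|x_i\|^2.$$

Fourier inversion and the Cauchy–Schwarz inequality, with the integral split at $1/m$ and $1$, give

$$\sup_s|g(s)|^2\le\frac{[g]^2}\pi\int_0^\infty\frac{d\omega}{m^{-1}+\omega+\omega^2}\le\frac{\ln m+2}\pi\,[g]^2.$$

It remains to bound $[\chi_i]$. We have

$$\frac1m\int\chi_i^2+\int|\chi_i'|^2\le\frac{10}3,\qquad|\omega\hat\chi_i(\omega)|\le1+\frac2{m|\omega|}.$$

Outside $1/m\le|\omega|\le1$ we have $|\omega|\le m^{-1}+\omega^2$. Therefore

$$[\chi_i]^2\le\frac{20}3+\frac1\pi\int_{1/m}^1\Big(1+\frac2{m\omega}\Big)^2\frac{d\omega}\omega\le\frac{\ln m+27}\pi.$$

Together, these estimates give

$$\sum_i|g_i(i-1)|^2\le\frac{\mu^2}{\pi^2}(\ln m+2)(\ln m+27)\|x\|^2\le\frac{\mu^2}{\pi^2}(\ln m+15)^2\|x\|^2.$$

The sum in the lemma equals $\sum_ig_i(i-1)\|y_i\|$, and the claim follows. □

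*Proof of Theorem 1.* For $g\in V'$, let $\|g\|_{(i)}$ be the norm of its restriction to $V_i$, and let $\|g\|_*^2=\sum_i\|g\|_{(i)}^2$. For $v,w\in V$ and $z=\sum z_i$ with $z_i\in V_i$,

$$0\le B(v-z,w)=B(v,w)-\langle F'(v)-F'(w),z\rangle+B(v-z,v).$$

Bounding the last term by (6) and optimizing over the $z_i$, we obtain

$$\|F'(v)-F'(w)\|_*^2\le2\Lambda B(v,w),\qquad\|F'(v)-F'(w)\|_{(i)}^2\le2\ell B(v,w).\tag{12}$$

In particular,

$$\Big\|F'\Big(w+\sum_iv_i\Big)-F'(w)\Big\|_*^2\le\Lambda^2\sum_i\|v_i\|^2.\tag{13}$$

*The decrease in one sweep.* Consider Algorithm 2 and set

$$\hat u^i=u^{i-1}+e_i,\quad\lambda_i=-\langle F'(\hat u^i),e_i\rangle,\quad B_i=B(u^{i-1},\hat u^i),\quad\delta_i=F(u^{i-1})-F(u^i).$$

The function $s\mapsto F(u^{i-1}+se_i)$ is convex and attains its minimum over $[0,1]$ at $s=1$. Its derivative is thus nonpositive on $[0,1]$, and

$$\lambda_i\ge0,\qquad\delta_i\ge\alpha\big(F(u^{i-1})-F(\hat u^i)\big)=\alpha(\lambda_i+B_i),\qquad\delta_i\ge B(u^{i-1},u^i).\tag{14}$$

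Define $\eta\ge0$ by $F(u)-F(w)=\frac12\alpha\kappa\eta^2$. By (4) and (14),

$$\sum_i(\lambda_i+B_i)\le\frac\kappa2\eta^2,\qquad\sum_i\|e_i\|^2\le\eta^2.\tag{15}$$

*Reduction to a triangular sum.* Put

$$y_i=R_iu^*-R_iu,\qquad Y^2=\sum_i\|y_i\|^2,\qquad T=\sum_i\langle F'(u^{i-1})-F'(u),y_i\rangle.\tag{16}$$

Since $y_i\in K_i-R_iu$, the optimality of $e_i$ gives $-\langle F'(\hat u^i),y_i\rangle\le\lambda_i$. From (4), (12) and (15),

$$\begin{aligned}F(u)-F(u^*)+\frac\kappa2\|u-u^*\|^2&\le-\sum_i\langle F'(u),y_i\rangle\\&\le T+\sum_i\langle F'(\hat u^i)-F'(u^{i-1}),y_i\rangle+\sum_i\lambda_i\\&\le T+\sqrt{\ell\kappa}\,\eta Y+\frac\kappa2\eta^2.\end{aligned}$$

Now $Y\le C_1\|u-u^*\|$. For $\Theta\ge0$, Young's inequality therefore yields

$$T\le\kappa\Theta\eta\|u-u^*\|\quad\Longrightarrow\quad\text{(8) holds with }Q=1+\big(C_1\sqrt{\ell/\kappa}+\Theta\big)^2.\tag{17}$$

For Algorithm 1, replace $u^{i-1}$ by $u$ throughout. Convexity gives $F(u)-F(w)\ge\alpha\sum_i(F(u)-F(u+e_i))$, so (15) still holds, and $T=0$. For Algorithm 2 it remains to prove $T\le\kappa\theta\eta Y$.

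*Proof of (a).* We use the binary splitting of Rademacher and Menshov, which also underlies the linear theory [10,14]. Here it is applied to the iterates.

Let $n=\lceil\log_2m\rceil$ and $k_s(i)=2^s\lfloor(i-1)/2^s\rfloor$. Then $k_0(i)=i-1$ and $k_n(i)=0$, so

$$T=\sum_{s=0}^{n-1}T_s,\qquad T_s=\sum_i\big\langle F'(u^{k_s(i)})-F'(u^{k_{s+1}(i)}),y_i\big\rangle.$$

If $k_{s+1}(i)\ne k_s(i)$, these two indices are $k$ and $k+2^s$ for a multiple $k$ of $2^{s+1}$. Summing over such $k$, we get

$$|T_s|^2\le Y^2\sum_k\big\|F'(u^{k+2^s})-F'(u^k)\big\|_*^2.$$

The intervals $(k,k+2^s]$ are disjoint, and we bound the last sum in two ways. By (13) and (15), it is at most $\Lambda^2\alpha^2\eta^2=\kappa^2\rho^2\eta^2$. By the triangle inequality, (12) and (14), it is at most

$$2^s\sum_i\|F'(u^i)-F'(u^{i-1})\|_*^2\le2^{s+1}\Lambda\sum_i\delta_i=2^s\kappa^2\rho\,\eta^2;$$

compare [11] for this second argument. Hence $|T_s|\le\kappa\rho\min(1,t_s)\,\eta Y$, where $t_s=\sqrt{2^s/\rho}$. Finally,

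$$\min(1,t_s)\le\frac{2t_s}{1+t_s}\le7\,\frac{t_s-t_{s-1}}{1+t_s}\le7\ln\frac{1+t_s}{1+t_{s-1}}.$$

Summing over $s$ and using $2^{n-1}<m$ proves (a).

*Proof of (b).* Let $X$ be the Hilbert product of the $V_i$, and put $\tilde F(x)=F(u+\sum x_i)$. Add the first inequality in (12) to the one with $v$ and $w$ exchanged. This gives

$$\|\nabla\tilde F(x)-\nabla\tilde F(x')\|^2\le\Lambda\big(\nabla\tilde F(x)-\nabla\tilde F(x'),x-x'\big).$$

Equivalently, $G(x)=\nabla\tilde F(x)-\frac\Lambda2x$ is $\frac\Lambda2$-Lipschitz. Apply Lemma 1 with $x_i=\alpha e_i$. The $i$th component of $x^{i-1}$ is zero, so the sum in the lemma is exactly $T$. Since $\|x\|\le\alpha\eta$, (b) follows.

*Proof of (c).* Write $T=\sum_{k<i}\langle F'(u^{k-1}+\alpha e_k)-F'(u^{k-1}),y_i\rangle$ and apply (7) and (15). □

## 4 Finite element spaces and an inequality between the levels

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedral domain. Let $\mathcal T_1,\dots,\mathcal T_J$ be nested, shape regular, quasi-uniform simplicial meshes with sizes $h_j\simeq2^{-j}$. Denote by $\mathcal M_j\subset H_0^1(\Omega)$ the piecewise linear space on $\mathcal T_j$, with interior nodes $x_j^i$ and nodal basis $\phi_j^i$.

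We write $\|\cdot\|_0$ for the $L^2$ norm and take $\|v\|=\|\nabla v\|_0$. For $v\in\mathcal M_j$, put

$$|v|_j^2=\sum_i\|v(x_j^i)\phi_j^i\|^2\simeq h_j^{-2}\|v\|_0^2.$$

From now on, $C$ depends only on $\Omega$ and on the constants in the mesh assumptions.

Let $E_k$ be the $L^2$ projection onto piecewise constants on $\mathcal T_k$, with $E_0=0$, and let $D_k=E_k-E_{k-1}$. The $D_k$ are mutually orthogonal projections, also on functions with values in a Hilbert space.

For $v\in\mathcal M_j$ and $\tau\in\mathcal T_k$ with $k\le j$, the divergence theorem and an inverse trace inequality give

$$\|E_k\nabla v\|_{0,\tau}^2\le\frac{|\partial\tau|}{|\tau|}\int_{\partial\tau}v^2\le Ch_k^{-1}h_j^{-1}\|v\|_{0,\tau}^2.$$

This is the usual calculation for the Laplacian, see [21]. Since $\nabla v=E_j\nabla v$, it follows that

$$\nabla v=\sum_{r=0}^{j-1}D_{j-r}\nabla v,\qquad\|D_{j-r}\nabla v\|_0\le C2^{-r/2}|v|_j.\tag{18}$$

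Given $z_j\in\mathcal M_j$, define

$$p_0=0,\qquad p_j=\sum_{l\le j}\nabla z_l,\qquad p^*=\max_j|p_j|,\qquad Z^2=\sum_j|z_j|_j^2.$$

By (18), $p_j=\sum_{r\ge0}\sum_{k=1}^{j-r}D_k\nabla z_{k+r}$. For fixed $r$, the inner sums form a martingale whose last term has $L^2$ norm at most $C2^{-r/2}Z$. By Doob's inequality, the maximal function of this martingale has at most twice that norm. Summing over $r$ gives

$$\|p^*\|_0\le CZ.\tag{19}$$

Now let $a:\Omega\times\mathbb R^d\to\mathbb R^d$ be measurable in $x$, with

$$|a(x,\xi)-a(x,\xi')|\le L|\xi-\xi'|.\tag{20}$$

For some of our results we also require

$$a(x,\cdot)\in C^2(\mathbb R^d\setminus\{0\}),\qquad|\xi|\,|\nabla_\xi^2a(x,\xi)|\le M.\tag{21}$$

For $d=1$, (21) may be omitted everywhere below, and we set $M=0$. Linear fluxes $a=A(x)\xi$ satisfy (21) with $M=0$.

**Theorem 2.** *Assume (20) and (21). Let $g:\Omega\to\mathbb R^d$ be measurable and put $b(x,\xi)=a(x,g(x)+\xi)-a(x,g(x))$. Then, for all $z_j,y_j\in\mathcal M_j$ and $\nu\in\{0,1\}$,*

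$$\Big|\sum_{j=1}^J\int_\Omega b(x,p_{j-\nu})\cdot\nabla y_j\,dx\Big|\le C(L+M)\,Z\,\Big(\sum_j|y_j|_j^2\Big)^{1/2}.$$

For linear $a$ the sum is a paraproduct. We adapt the Carleson measure argument that is standard for paraproducts [9].

*Proof.* Let $U$ be the unit ball of $\mathbb R^d$. For $d=1,2,3$, let $\mathcal H$ be the space of $\mathbb R^d$-valued functions in $H^1(U)$, $H^{5/4}(U)$, $H^2(U)$, respectively. In each case $\mathcal H$ is a separable Hilbert space continuously embedded in $C(\bar U)$.

For $\lambda>0$, let $b_\lambda(x)$ be the function $\xi\mapsto\lambda^{-1}b(x,\lambda\xi)$ on $U$. It vanishes at $0$ and is $L$-Lipschitz. For $d\ge2$, its second derivatives are bounded by $M/|\xi+g(x)/\lambda|$. They are also its weak derivatives, because the first derivatives are bounded near the singular point. Thus $b_\lambda(x)$ is bounded in $H^2(U)$ for $d=3$, and in $W^{2,4/3}(U)\subset H^{5/4}(U)$ for $d=2$. In all cases,

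$$\|b_\lambda(x)\|_{\mathcal H}\le C(L+M).$$

The map $x\mapsto b_\lambda(x)\in\mathcal H$ is measurable, since point evaluations span a dense subspace of $\mathcal H'$.

We claim that

$$\sum_{k=1}^J\big\|D_k[b(\cdot,p_{k-1})]\big\|_0^2\le C(L+M)^2Z^2.\tag{22}$$

The term $k=1$ vanishes. For $k\ge2$, the operator $D_k$ acts separately on each $\tau\in\mathcal T_{k-1}$, and $p_{k-1}$ has a constant value $\xi$ there. If $\xi=0$, then $\tau$ contributes nothing.

Otherwise, assign to $(k,\tau)$ the number $\lambda\in2^{\mathbb Z}$ with $\lambda/2<|\xi|\le\lambda$. Then $\tau\subset O_\lambda:=\{p^*>\lambda/2\}$. Evaluation at $\xi/\lambda$ is bounded on $\mathcal H$ and commutes with $D_k$, so

$$\|D_k[b(\cdot,\xi)]\|_{0,\tau}\le C\lambda\,\|D_k(1_{O_\lambda}b_\lambda)\|_{L^2(\tau;\mathcal H)}.$$

By Bessel's inequality, the pairs $(k,\tau)$ assigned to $\lambda$ contribute at most $C(L+M)^2\lambda^2|O_\lambda|$ to the left side of (22). Since $\sum_{\lambda\in2^{\mathbb Z}}\lambda^2|O_\lambda|\le\frac{16}3\|p^*\|_0^2$, the claim follows from (19).

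Now expand $\nabla y_j$ by (18). With $k=j-r$,

$$\int b(x,p_{j-\nu})\cdot D_k\nabla y_j=\int\Big(b(x,p_{j-\nu})-b(x,p_{k-1})+D_k[b(\cdot,p_{k-1})]\Big)\cdot D_k\nabla y_j.$$

The difference $p_{j-\nu}-p_{j-r-1}$ consists of at most $r+1$ consecutive terms $\nabla z_l$. Hence

$$\sum_{j>r}\|p_{j-\nu}-p_{j-r-1}\|_0^2\le C(r+1)^2Z^2.$$

By (18), (20) and (22), the terms with a given $r$ add up to at most

$$C(r+1)2^{-r/2}(L+M)\,Z\,\Big(\sum_j|y_j|_j^2\Big)^{1/2}$$

in absolute value. Summation over $r$ completes the proof. □

## 5 Multigrid decompositions for $H_0^1(\Omega)$ and $K$

### 5.1 General constraints

Take $V=\mathcal M_J$, $V_j^i=\operatorname{span}(\phi_j^i)$ and

$$F(v)=\int_\Omega\Phi(x,\nabla v)\,dx-f(v),\qquad f\in V'.$$

Here $\Phi$ is measurable in $x$ and $C^1$ in $\xi$, and $\Phi(\cdot,0)\in L^1$. The flux $a=\nabla_\xi\Phi$ satisfies $a(\cdot,0)\in L^2$, (20) and

$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge\kappa|\xi-\xi'|^2.$$

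Then (3) holds and we may take $\ell=L$. By (19), (6) holds with $\Lambda\le CL$. Put $q=L/\kappa$.

Throughout this section, Algorithm 2 visits the levels either from coarse to fine or from fine to coarse. The order of the nodes within each level is arbitrary.

**Theorem 3.** *In this setting, let $K=\sum_{j,i}K_j^i$, with $K_j^i\subset V_j^i$, be any decomposition satisfying (5). Then (8) holds with*

$$Q=1+CC_1^2\big(q+\alpha^2q^2\ln^2(2J)\big).\tag{23}$$

*If (21) holds as well, then (8) holds with*

$$Q=1+CC_1^2(L+M)^2/\kappa^2.\tag{24}$$

*Proof.* Let $y_j^i$ be the functions in (16), let $y_j=\sum_iy_j^i$, and let $z_j$ be the total correction on level $j$. Then $Y^2=\sum_j|y_j|_j^2$ and $Z\le\alpha\eta$. Denote by $U_j$ the iterate just before level $j$ is visited, and split

$$T=T_{\rm in}+T_{\rm out},\qquad T_{\rm out}=\sum_j\langle F'(U_j)-F'(u),y_j\rangle.$$

Let $\sigma_j^i$ be the change of the flux caused by the correction at $x_j^i$. It vanishes outside the support of $\phi_j^i$. Apply (12) pointwise to $\Phi(x,\cdot)$, with constant $L$, then integrate and use (14). This gives

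$$\sum_{j,i}\|\sigma_j^i\|_0^2\le2L\big(F(u)-F(w)\big)\le q\kappa^2\eta^2.\tag{25}$$

Almost every point lies in at most $d+1$ supports on each level. Therefore

$$|T_{\rm in}|\le\sum_j\int_\Omega\Big(\sum_i|\sigma_j^i|\Big)\Big(\sum_i|\nabla y_j^i|\Big)\le(d+1)\kappa\sqrt q\,\eta Y.\tag{26}$$

The proof of Theorem 1(b) applies to the $J$ Hilbert spaces $(\mathcal M_j,|\cdot|_j)$, numbered in the order of visit. It gives $|T_{\rm out}|\le CL\ln(2J)ZY$. With (26) and (17), this proves (23).

Assume now (21). From coarse to fine, $\nabla U_j=\nabla u+p_{j-1}$. Theorem 2 with $g=\nabla u$ and $\nu=1$ gives $|T_{\rm out}|\le C(L+M)ZY$.

From fine to coarse, $\nabla U_j=\nabla w-p_j$, and

$$T_{\rm out}=\sum_j\langle F'(U_j)-F'(w),y_j\rangle+\Big\langle F'(w)-F'(u),\sum_jy_j\Big\rangle.$$

For the first sum we apply Theorem 2 to the functions $-z_j$, with $g=\nabla w$ and $\nu=1$. The second term is at most $CLZY$ by (13). The same bound for $T_{\rm out}$ results, and (24) follows from (26) and (17). □

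### 5.2 Problems without constraints

Let $K=V$ and $K_j^i=V_j^i$. Let $P_j$ be the $L^2$ projection onto $\mathcal M_j$, with $P_0=0$. The classical estimate [5]

$$\sum_jh_j^{-2}\|(P_j-P_{j-1})v\|_0^2\le C\|v\|^2$$

gives (5) with $C_1\le C$. Under (21), the rate in (24) is therefore independent of $J$.

In particular, the V-cycle with one Gauss–Seidel sweep per level in each direction converges uniformly for $-\nabla\cdot(A(x)\nabla u)=f$ whenever $A$ is measurable and symmetric with $\kappa I\le A\le LI$. Its energy reduction factor is at most $1-1/(Cq^2)$.

### 5.3 Obstacle problems

Let $\psi\in\mathcal M_J$ and $K=\{v\in V:v\ge\psi\}$. We use the decomposition of [19, Sect. 5.4].

For $1\le j<J$, let $I_j^\ominus v\in\mathcal M_j$ take at $x_j^i$ the minimum of $v$ over the support of $\phi_j^i$. Put $I_0^\ominus v=0$ and $I_J^\ominus v=v$. Fix a splitting $\psi=\sum\psi_j^i$ with $\psi_j^i\in V_j^i$, and set

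$$K_j^i=\{v\in V_j^i:v\ge\psi_j^i\},\qquad R_j^iv=\psi_j^i+\big(I_j^\ominus(v-\psi)-I_{j-1}^\ominus(v-\psi)\big)(x_j^i)\,\phi_j^i.$$

It is shown in [19] that $R_j^i$ maps $K$ into $K_j^i$. Moreover, by [19, Theorem 2], the functions $S_j=I_j^\ominus(v-\psi)-I_j^\ominus(u-\psi)$ satisfy, for $u,v\in K$,

$$\|S_j\|+2^j\|S_j-(v-u)\|_0\le Cc_j\|v-u\|,\qquad c_j^2=\begin{cases}1,&d=1,\\1+J-j,&d=2,\\2^{J-j},&d=3.\end{cases}\tag{27}$$

For $j=0$ this is the Poincaré inequality, and for $j=J$ it is trivial.

**Theorem 4.** *Let $F$ and the ordering be as in Sect. 5.1; condition (21) is not required. For this decomposition, (8) holds with $Q=CqN_J$, where $N_J=J,\ J^2,\ 2^J$ for $d=1,2,3$.*

*Proof.* We have $\sum_{j=0}^Jc_j^2\le CN_J$. Since $|S_j-S_{j-1}|_j\le C2^j\|S_j-S_{j-1}\|_0$, estimate (27) gives (5) with $C_1^2\le CN_J$.

For $T_{\rm out}$ we sum by parts, as in the linear theory of Bramble, Pasciak, Wang and Xu [7]. Take $v=u^*$, and let $W_j$ be the sum of the $y_l$ over the levels visited after level $j$. Depending on the direction, $W_j=u^*-u-S_j$ or $W_j=S_{j-1}$. By (25) and (27),

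$$T_{\rm out}=\sum_j\int_\Omega\Big(\sum_i\sigma_j^i\Big)\cdot\nabla W_j\le C\kappa\sqrt{qN_J}\,\eta\,\|u-u^*\|.$$

By (26), $T_{\rm in}$ obeys the same bound. The theorem follows from (17). □

For this class of functionals, the Cauchy–Schwarz inequality gives $C_2\le(d+1)LJ$, and Sect. 6.1 shows that the factor $J$ cannot be removed in general. With this $C_2$ and the value of $C_1$ in [19], formula (9) gives the orders $q^2J^3$, $q^2J^4$ and $q^2J^32^J$. For the quadratic model problem, sharp mesh-dependent bounds are due to Park [16], and we claim nothing new in that case.

## 6 Some examples and the sharpness of the estimates

### 6.1 The size of $C_2$

Take $K=V=\mathbb R^m$ with the Euclidean norm, split along the coordinate vectors $\varepsilon_i$, and let

$$F(v)=\tfrac12|v|^2+\sqrt{1+|v|^2}.$$

Here $\kappa=C_1=1$ and $\Lambda=2$. For $i\ne j$, we have $\partial_i\partial_jF(\varepsilon_i+\varepsilon_j)=-3^{-3/2}$. Testing (7) with $w_{ij}=\varepsilon_i+\varepsilon_j$, $\hat v_i=s\varepsilon_i$, $\tilde v_j=\varepsilon_j$ and $s\to0$ gives $C_2\ge(m-1)/6$. Thus (9) is at least of order $m^2$, while (10) is $O(\ln^2m)$.

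For a multigrid example, take $\Omega=(0,1)$, uniform meshes with $h_j=2^{-j}$, and $a(\xi)=2\xi+|\xi|$. Test (7) with the hat functions at the odd multiples of $h_j$, scaled to have slopes $\pm1$. On each level their supports tile $\Omega$.

If $\tilde v$ is such a hat supported within the support of a coarser one $\hat v$, then

$$|\langle F'(\tilde v+\hat v)-F'(\tilde v),\tilde v\rangle|=|\operatorname{supp}\tilde v|.$$

Each pair of levels therefore contributes at least $1$ to the left side of (7), while the right side is $C_2J$. Hence $C_2\ge(J-1)/2$.

### 6.2 A lower bound for one sweep

The family below contains the matrix of Sun and Ye [18] as the case $r=1$. Its logarithm comes from the failure of triangular truncation to be bounded, as in Oswald's example [14].

**Theorem 5.** *Let $C_1\ge\sqrt2$, $\rho\ge16$ and $m\ge16$. There are an unconstrained quadratic problem in a Hilbert space, satisfying (3), (5) and (6) with $\kappa=1$ and $\Lambda=\rho$, and a point $u\ne u^*$, such that Algorithm 2 with $\alpha=1$ gives*

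$$\frac{F(u)-F(w)}{F(u)-F(u^*)}\le\frac{768}{C_1^2\rho^2\ln^2(1+\sqrt{m/\rho})}.\tag{28}$$

*For fixed $C_1$ and $\rho$ and $m\to\infty$, the same quotient is at most*

$$(1+o(1))\Big(\frac{2\pi}{(1-C_1^{-2})\,C_1\rho\ln m}\Big)^2.\tag{29}$$

*Proof.* Let $r=2p+1$ be the least odd integer with $r\ge m/\rho$. Then $r<m/4$. Put

$$\ell=\frac{\rho r}m\ge1,\qquad t=C_1^{-2},\qquad\zeta=e^{2\pi\mathrm i/m},\qquad W_{jk}=\frac1r\sum_{|n|\le p}\zeta^{n(j-k)}.$$

The real symmetric $m\times m$ matrix $W$ has unit diagonal and equals $m/r$ times an orthogonal projection. On $K=V=\mathbb R^m$, split along the coordinates, define

$$\|v\|^2=v^T\big(tI+(1-t)W\big)v,\qquad F(v)=\tfrac12v^THv,\qquad H=tI+(\ell-t)W.$$

Coordinate vectors have norm one, and

$$t|v|^2\le\|v\|^2\le v^THv\le\rho|v|^2.$$

These three inequalities are (5), (3) and (6). Also $u^*=0$.

Let $\mathcal L$ be the lower triangular part of $H$, including the diagonal. The vector $e$ of corrections satisfies $\mathcal Le=-Hu$, so every $e\in\mathbb R^m$ occurs for some $u$. Each step lowers $F$ by $\ell e_i^2/2$. The quotient in (28) is therefore

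$$\frac{\ell|e|^2}{(\mathcal Le)^*H^{-1}\mathcal Le}.$$

We may test it with a complex vector, because numerator and denominator both split into the contributions of the real and imaginary parts.

Take $z_j=m^{-1/2}\zeta^{(p+1)j}$. Then $|z|=1$ and $Hz=tz$, so the denominator for $e=z$ is at least $t^{-1}|z^*\mathcal Lz|^2$. If $\omega^m=1$ and $\omega\ne1$, then $\sum_{n=0}^{m-1}(m-n)\omega^n=m/(1-\omega)$. Consequently,

$$z^*\mathcal Lz=t+\frac{\ell-t}{rm}\sum_{s=1}^r\sum_{n=0}^{m-1}(m-n)\zeta^{-sn}=t+\frac{\ell-t}r\sum_{s=1}^r\frac1{1-\zeta^{-s}}.$$

Taking imaginary parts gives

$$|z^*\mathcal Lz|\ge(1-t)\rho\beta,\qquad\beta=\frac1{2m}\sum_{s=1}^r\cot\frac{\pi s}m.$$

For some real $u\ne0$, the quotient is thus at most

$$\frac{\ell}{(1-t)^2C_1^2\rho^2\beta^2}.\tag{30}$$

Since $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$, we have $8\beta\ge\sum_{s\le r}1/s$. If $m\le\rho$, then $r=1$ and

$$64\beta^2/\ell\ge m/\rho\ge\ln^2\big(1+\sqrt{m/\rho}\big).$$

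If $m>\rho$, then $\ell<3$ and $8\beta\ge\ln(1+r)\ge\ln(1+\sqrt{m/\rho})$. In both cases (28) follows from (30) and $t\le1/2$.

For fixed $\rho$ and $m\to\infty$, we have $\ell\to1$ and $\beta=(2\pi)^{-1}\ln m+O(1)$. This gives (29). □

For $\alpha=1$ we have $1\le\sqrt{\ell/\kappa}\le\sqrt\rho\le\rho\ln(1+\sqrt{m/\rho})/\ln2$. So (28) matches Theorem 1(a) up to an absolute constant in the whole range of Theorem 5. Taking $C_1$ large in (29) shows that the constant $1/(2\pi)$ in Theorem 1(b) cannot be decreased.

## 7 Conclusion

Under (3), (5) and (6), the worst case for one unrelaxed sweep of the successive method is attained, up to an absolute constant and in the range of Theorem 5, by a linear problem without constraints. The nonlinearity and the constraints cause no further loss in the number of subspaces.

Some questions are not settled here. The lower bound concerns a single sweep, not the asymptotic rate over many sweeps. For $d=2,3$, we do not know whether the factor $\ln^2(2J)$ in (23) is needed when (21) fails. For obstacle problems, the bound of Theorem 4 still depends on the mesh through the interpolation estimate (27).
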